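# The limits of learning to create for classes closed under projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao (COLT '10) used one-way functions to build a concept class $\mathcal F$ that is hard to PAC learn under the uniform distribution, although one can "learn to create" (LTC) every distribution whose output bits are computed by functions in $\mathcal F$. This comparison was motivated by syntactic classes such as DNF formulas. We show that, under the constant-noise LPN assumption, no syntactic class has this behaviour: if $\mathcal F$ is any class closed under projections and LTC is easy for $\mathcal F$, then $\mathcal F$ is PAC learnable under all product distributions. Under the same assumption, we show that LTC is hard for a single layer of monotone halfspaces with logarithmic weights. Finally, suppose that $\mathcal F$ is also closed under deleting unused variables. Then, again under LPN, LTC can be easy only if $\mathcal F$ consists of affine subspaces and their complements, or of unate functions that are $\varepsilon$-close to $O(\log(1/\varepsilon))$-juntas.

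## 1 Introduction

Can someone learn to compose in a style without learning to recognize it? Xiao [23] made this question precise using two standard models. Appreciation is modelled by PAC learning [21], where the learner sees labelled examples and must predict new labels. Creation is modelled by the distribution learning problem of Kearns et al. [14], called LTC. There the learner sees samples and must output a circuit that generates nearly the same distribution.

For general circuits, Xiao proved that an LTC algorithm yields a PAC learner for efficiently samplable input distributions. He also showed that the implication can fail for an individual class. For a class $\mathcal F$ of Boolean functions, let $\mathcal F^\ell$ consist of the generators
$$x\mapsto(f_1(x),\dots,f_\ell(x)),\qquad f_i\in\mathcal F,$$
where $x$ is uniform and hidden from the learner. If one-way functions exist, then some $\mathcal F$ is hard to PAC learn under the uniform distribution while LTC for $\mathcal F^\ell$ is easy [23, Proposition 4.1].

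The definition of $\mathcal F^\ell$ was motivated by syntactic classes, such as DNF formulas and $\mathsf{AC}^0$. The example, however, consists of the output bits of one pseudorandom permutation per input length. We ask whether the example can be made syntactic.

We require very little of a syntactic class. It should be *closed under projections*: replacing variables by literals or constants should not lead out of the class. Formulas, circuits, decision trees, halfspaces and low-degree polynomials all qualify. Throughout, the number $\ell$ of outputs equals the number $n$ of inputs, and our assumption is the hardness of learning parity with noise (LPN) at every constant noise rate.

**Theorem 1.1** (Creating implies appreciating, class by class)**.** *Assume LPN, and let $\mathcal F$ be closed under projections. If LTC is easy for $\mathcal F^\ell$, then $\mathcal F$ is PAC learnable in polynomial time under all product distributions, and in particular under the uniform distribution.*

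The proof also gives concrete lower bounds. For instance, under LPN, LTC is hard when every output bit is a decision tree of depth two (Corollary 3.6).

That argument uses exclusive-or gates to hide a parity. Halfspaces cannot compute an exclusive-or under any projection, and they are easy to PAC learn. We show that a layer of them can hide a parity nonetheless.

**Theorem 1.2** (LTC is hard for halfspaces)**.** *Assume LPN. Let $\mathcal H$ consist of the functions $[\sum_{i=1}^n w_ix_i\ge\theta]$ with integer weights $0\le w_i\le\log_2n$. There is a constant $\varepsilon>0$ such that no polynomial-time algorithm solves LTC for $\mathcal H^\ell$ with error $\varepsilon$.*

The learner here may output any polynomial-size circuit. Together, the two lower bounds leave few candidates for an easy class. Call a Boolean function a *flat* if it is the indicator of a possibly empty affine subspace of $\mathbb F_2^n$, and a *co-flat* if its negation is a flat.

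**Theorem 1.3** (The classes that remain)**.** *Assume LPN. Let $\mathcal F$ be closed under projections and under deleting unused variables, and suppose LTC is easy for $\mathcal F^\ell$. Then at least one of the following holds.*

1. *Every $f\in\mathcal F$ is a flat or a co-flat.*
2. *There is a constant $C$ such that every $f\in\mathcal F$ is unate and, for every $\varepsilon\in(0,1/2]$, agrees on a $1-\varepsilon$ fraction of inputs with a function of at most $C\log(1/\varepsilon)$ variables.*

We do not claim that either condition suffices for LTC to be easy. We also leave open whether Theorem 1.1 extends to arbitrary input distributions.

### 1.1 Relation to previous work

**Hardness of LTC for simple generators** Kearns et al. [14] gave learning algorithms for a layer of parity gates and for a layer of OR gates of bounded fan-in. They proved hardness for general circuits from pseudorandom functions, and they used noisy parities to prove hardness of learning an *evaluator*. Given pseudorandom functions in $\mathsf{NC}^1$, the randomized encodings of Applebaum, Ishai and Kushilevitz [1] carry hardness over to generators of locality four. Those encodings use specific gates, whereas we must work with whichever gates the class contains.

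For Gaussian inputs, Chen, Li and Li [5] proved a statistical query lower bound for ReLU generators with one hidden layer, and there are positive results when there is no hidden layer [22]. Risteski and Vuong [18] recently proved hardness of learning to sample from Ising models. We know of no earlier lower bound against arbitrary generators for one layer of halfspaces on uniform bits, and of no earlier comparison of LTC with PAC learning that covers all projection-closed classes.

**Signatures and PCPs** Dwork et al. [11] used signatures to show that synthetic data is hard to produce. Ullman and Vadhan [20] added PCPs, so that simple statistics force a valid signature. Signatures were also used against generators by De, Diakonikolas and Servedio [7]. Section 6 builds on this idea. Our classes are too weak to express the signed data, so we run the learner on an encrypted distribution *outside* the class. To each individual test, that distribution looks like a member of the class. The masking of products in that section follows Beaver [2].

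**Moment matching** Sums of independent bits with equal low moments are often close in statistical distance (see Daskalakis and Papadimitriou [6]), and moment matching is a standard source of statistical query lower bounds [8, 5]. We use it to simulate exclusive-or gates up to negligible statistical error.

**Completely monotonic functions** Functions with no exclusive-or projection are known in threshold logic as completely monotonic [17]. Their restrictions are linearly ordered, as in the monotone branching programs of Meka and Zuckerman [16]. Gopalan, Klivans and Meka [12] used such orderings to learn with membership queries. Our learner uses random examples only. It merges inputs by conditional mean, as in Mansour and McAllester [15], and does so along a balanced tree to keep the error polynomial.

## 2 Preliminaries

### 2.1 Notation and a basic lemma

We write $\Delta$ for statistical distance and $[P]$ for the indicator of a statement $P$. $\mathrm{Ber}(\pi)$ is a bit with mean $\pi$, and $\mathrm{Bin}(B)$ is a sum of $B$ uniform bits. We ignore the exponentially small errors that arise from sampling explicit probabilities with fair coins.

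**Lemma 2.1** (Simulating a channel)**.** *Let $0<\pi<1/2$, and let $Q_0,Q_1$ be distributions with $\pi Q_{1-b}\le(1-\pi)Q_b$ pointwise for $b=0,1$. Then*
$$R_b=\frac{(1-\pi)Q_b-\pi Q_{1-b}}{1-2\pi}$$
*is a distribution. If $b=u\oplus\mathrm{Ber}(\pi)$, a sample of $R_b$ has distribution $Q_u$.*

*Proof.* $R_b$ is nonnegative with total mass 1, and $(1-\pi)R_u+\pi R_{1-u}=Q_u$. ■

### 2.2 Projections

A *projection* of $f$ replaces each variable by a constant or a literal. Several variables may be replaced by literals of the same variable. A class $\mathcal F=\bigcup_n\mathcal F_n$ is *closed under projections* if, for $f\in\mathcal F_n$ and $n'\ge n$, every projection of $f$ onto $x_1,\dots,x_{n'}$ lies in $\mathcal F_{n'}$. The condition $n'\ge n$ admits classes with a size bound, such as DNF formulas with at most $n$ terms. Closure under deleting unused variables removes this condition.

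For a set $S$ of variables and $u\in\{0,1\}^S$, write $f_u(v)=f(u,v)$. We call $f$ *completely monotonic* if, for all $S$ and all $u,u'\in\{0,1\}^S$, either $f_u\le f_{u'}$ everywhere or $f_u\ge f_{u'}$ everywhere. The case $|S|=1$ says that $f$ is *unate*.

Any other function has $y\oplus z$ as a projection. Indeed, if $f(u,v)<f(u',v)$ and $f(u,v')>f(u',v')$, let $y$ select between $u$ and $u'$ and let $z$ select between $v$ and $v'$.

### 2.3 The two learning models

**Definition 2.2** (PAC learning under product distributions)**.** The learner receives examples $(x,f(x))$, where $f\in\mathcal F_n$ and the bits of $x$ are independent with unknown biases. In time $\mathrm{poly}(n,1/\varepsilon)$, and with probability $1-2^{-n}$, it must output a circuit $h$ with $\Pr[h(x)\ne f(x)]\le\varepsilon$.

**Definition 2.3** (LTC for $\mathcal F^\ell$)**.** The learner receives samples of $D=(f_1(x),\dots,f_n(x))$, where $f_i\in\mathcal F_n$ and $x$ is uniform. It solves LTC *with error* $\varepsilon$ if, with probability $1-\varepsilon$, it outputs a circuit sampling a distribution within distance $\varepsilon$ of $D$. LTC is *easy* if this can be done in time $\mathrm{poly}(n,1/\varepsilon)$.

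We pad generators with unused inputs and constant outputs. By padding, our proofs apply equally to any efficiently computable $\ell=n^{\Theta(1)}$.

### 2.4 Cryptographic tools

For $s\in\mathbb F_2^N$, let $P_{s,\pi}$ be the distribution of $(a,\langle s,a\rangle+e)$, where $a$ is uniform and $e\sim\mathrm{Ber}(\pi)$ is independent of $a$.

**Assumption 2.4** (LPN)**.** For every constant $\eta\in(0,1/2)$ and uniform $t\in\mathbb F_2^\kappa$, no probabilistic polynomial-time algorithm distinguishes polynomially many samples of $P_{t,\eta}$ from uniform with non-negligible advantage.

LPN implies one-way functions [4], and hence signatures that are existentially unforgeable under chosen-message attack [19]. Fix such a scheme, with $\kappa$-bit messages. The next lemma follows from PCPs of proximity (see Appendix A.1).

**Lemma 2.5** (Robust verification)**.** *There are a rational constant $c\in(0,1)$ and a polynomial-time map from verification keys to lists $\Phi$ of equations $XY=Z$ over $\mathbb F_2$ with the following properties. The variables are $(r,x)$ with $r\in\mathbb F_2^\kappa$. Each of $X,Y,Z$ is a literal or a constant, and the variables of $r$ occur only in position $X$. Moreover:*

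1. *From a message $r$ and a valid signature, one can efficiently compute a solution $(r,x)$.*
2. *From any $(r,x)$ violating less than a $c$ fraction of $\Phi$, one can efficiently compute a message $r'$ within Hamming distance $\kappa/4$ of $r$, together with a valid signature on $r'$.*

We set $\gamma=c/100$ for the rest of the paper.

## 3 Solving LTC implies PAC learning for closed classes

A class with no exclusive-or projection turns out to be PAC learnable, and so does a class of flats and co-flats. Every other class can compute a hidden parity and observe it through noise. We show that this makes LTC hard.

### 3.1 Carrying noisy parities

**Definition 3.1.** $\mathcal F$ *carries noisy parities at rates* $(\pi,\pi')$ if there are a polynomial $n(N)$, a constant $p>0$, and probabilistic polynomial-time maps $\mathsf{Enc},\mathsf{Dec}$ as follows. For all large $N$ and all nonzero $s\in\mathbb F_2^N$, some distribution $D_s$ generated by $\mathcal F^\ell$ on $n(N)$ inputs satisfies:

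1. $\Delta(\mathsf{Enc}(P_{s,\pi}),D_s)\le N^{-\omega(1)}$, uniformly in $s$.
2. $\mathsf{Dec}(D_s)=\bot$ with probability $1-p$. Otherwise it is distributed as a uniform $a\in\mathbb F_2^N$ subject to $\langle s,a\rangle=e$, where $e\sim\mathrm{Ber}(\pi')$.

The maps are given $N$ but not $s$.

**Lemma 3.2.** *Assume LPN. Suppose that $\mathcal F$ carries noisy parities at constant rational rates $0<\pi\le\gamma$ and $\pi'\le(1+\gamma)\pi$. Then for some constant $\varepsilon>0$, no polynomial-time algorithm solves LTC for $\mathcal F^\ell$ with error $\varepsilon$.*

We prove this lemma in Section 6.

### 3.2 Proof of Theorem 1.1

Call a Boolean function $g(u,\xi)$, with a distinguished input bit $u$, a *noisy gate* if $\Pr_\xi[g(0,\xi)=1]$ and $\Pr_\xi[g(1,\xi)=1]$ are distinct and both lie strictly between 0 and 1. Here $\xi$ is uniform. We use three lemmas.

**Lemma 3.3.** *A function that is neither a flat nor a co-flat has a restriction that is a noisy gate.*

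**Lemma 3.4.** *Assume LPN, and let $\mathcal F$ be closed under projections. If $y\oplus z$ and some noisy gate are both projections of members of $\mathcal F$, then LTC is not easy for $\mathcal F^\ell$.*

**Lemma 3.5.** *The class of all completely monotonic functions is PAC learnable under product distributions.*

*Proof of Theorem 1.1.* Suppose that LTC is easy. By Lemmas 3.3 and 3.4 and Section 2.2,
$$\text{either all } f\in\mathcal F \text{ are flats or co-flats, or all } f\in\mathcal F \text{ are completely monotonic.}\tag{3.1}$$
In the second case, apply Lemma 3.5. In the first, form the affine hull of the positive examples and the complement of the affine hull of the negative examples (as in [13]). At least one of these is consistent with the sample. There are $2^{O(n^2)}$ flats and co-flats, so a union bound shows that a consistent one is accurate after $\mathrm{poly}(n,1/\varepsilon)$ examples. ■

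The multiplexer $(x\wedge y)\vee(\bar x\wedge z)$ is a noisy gate with distinguished input $y$, and it projects to an exclusive-or. Lemma 3.4 therefore gives the following.

**Corollary 3.6.** *Under LPN, LTC is not easy for a single layer of multiplexers applied to literals and constants. In particular, it is not easy for decision trees of depth two.*

*Proof of Lemma 3.3.* Pass to a restriction $f$ with as few variables as possible that is neither a flat nor a co-flat. Suppose that no restriction of $f$, including $f$ itself, is a noisy gate. For any variable $x$, the two restrictions $f_0,f_1$ are each a flat or a co-flat.

First suppose that one of them is constant. After negating $x$ or $f$, we have $f_0\equiv0$. Then $f_1$ is not a flat, so it is the complement of a nonempty affine subspace of codimension at least two. On this subspace, some two coordinates are determined by the others. Fix the others according to a point of the subspace. Up to negating inputs, $f$ becomes $x\wedge(y\vee z)$. This is a noisy gate in $y$, a contradiction.

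So for every variable, both restrictions are nonconstant, and hence they have equal means. Negate $f$ if necessary so that its mean is at most $1/2$. A nonconstant co-flat of mean at most $1/2$ is a flat. Thus every coordinate splits $S=f^{-1}(1)$ into two affine subspaces of equal size.

Let $S_0,S_1$ be the halves for a fixed coordinate $x$, with direction spaces $V_0,V_1$. These have equal dimension, and $V_0\ne V_1$ because $S$ is not affine. Every coordinate $y$ is balanced on $S$, so it is either constant on both halves or balanced on both.

In the balanced case, the affine subspace $S\cap\{y=0\}$ meets both halves, which gives $V_0\cap\ker y=V_1\cap\ker y$. This is a hyperplane of $V_0$ contained in the proper subspace $V_0\cap V_1$, so it equals $V_0\cap V_1$.

In both cases $y$ vanishes on $V_0\cap V_1$, so $V_0\cap V_1=\{0\}$. Since $V_0\neq\{0\}$, the balanced case occurs for some $y$, and therefore $\dim V_0=1$. Now $S$ has four points and every coordinate equals 1 on exactly two of them. The points sum to zero, so $S$ is affine, a contradiction. ■

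*Proof of Lemma 3.4.* Let $g$ be the noisy gate. Let $\Lambda>1$ be the largest of the four ratios $\Pr[g(u,\xi)=\beta]/\Pr[g(1-u,\xi)=\beta]$. After negating the input $u$ if necessary, it is attained at $u=0$ and some $\beta$. Choose a constant $k$ with $\pi=1/(1+\Lambda^k)\le\gamma$.

*Defining $D_s$:* let $i_1<\dots<i_h$ be the support of $s$. For uniform $x\in\{0,1\}^N$, put $a_{i_j}=x_{i_j}\oplus x_{i_{j-1}}$ for $j\ge2$, and $a_i=x_i$ for all other $i$. Then $a$ is uniform and $\langle s,a\rangle=x_{i_h}$. Output $a$ together with
$$z=(g(x_{i_h},\xi_1),\dots,g(x_{i_h},\xi_k)),$$
where the $\xi_j$ are fresh. Every output bit lies in $\mathcal F_n$ for a suitable $n=O(N)$.

*Encoding and decoding:* the laws of $z$ given $\langle s,a\rangle=0$ and $\langle s,a\rangle=1$ have pointwise ratio at most $\Lambda^k=(1-\pi)/\pi$ in each direction. So Lemma 2.1 lets $\mathsf{Enc}(a,b)$ produce $z$ from $b$. The map $\mathsf{Dec}$ returns $a$ if $z=(\beta,\dots,\beta)$, and $\bot$ otherwise. By Bayes' rule, $\mathcal F$ carries noisy parities at rates $(\pi,\pi)$. Apply Lemma 3.2. ■

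*Proof of Lemma 3.5.* Assume $n\ge2$. All probabilities refer to the unknown product distribution. For $u\in\{0,1\}^S$, let $p_S(u)=\mathbb E_vf(u,v)$. Complete monotonicity gives
$$\Pr_v[f(u,v)\ne f(u',v)]=|p_S(u)-p_S(u')|.\tag{3.2}$$

*The algorithm:* let $\delta=1/\lceil6n^2/\varepsilon\rceil$. Arrange the variables as the leaves of a binary tree of height $\lceil\log_2n\rceil$, and identify each node with its set $S$ of leaves. Working upwards, we build a function $q_S$ on $\{0,1\}^S$ with values in $\{0,\delta,\dots,1\}$. At a leaf, $q_S$ is the variable itself.

If $S$ has children $S_1,S_2$, the pair $(q_{S_1},q_{S_2})$ partitions $\{0,1\}^S$ into at most $G=(1+1/\delta)^2$ cells. Use fresh examples to estimate the mean label in each cell. Let $q_S(u)$ be the estimate for the cell of $u$, rounded to a multiple of $\delta$. Output the hypothesis $[q_{[n]}\ge1/2]$.

*Analysis:* let $m_S(u)$ be the true mean label in the cell of $u$. Cells of mass less than $\delta/(2G)$ have total mass at most $\delta/2$. With polynomially many examples, all other cells at all nodes are estimated within $\delta/2$, with probability $1-2^{-n}$. In that event $\mathbb E|m_S-q_S|\le2\delta$ at every internal node.

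Draw $u$, then draw $u'$ afresh subject to $q_S(u')=q_S(u)$, and define
$$\lambda_S=\Pr_{u,u',v}[f(u,v)\ne f(u',v)].$$
At a leaf, $\lambda_S=0$. At an internal node, put $e_S=\mathbb E|p_S-q_S|$. Then (3.2) and the triangle inequality give $\lambda_S\le2e_S$.

Since the distribution is a product, resampling $u$ within its cell amounts to resampling its two halves independently. Doing this one half at a time changes $f$ with probability at most $\lambda_{S_1}+\lambda_{S_2}$. By Jensen's inequality, $\mathbb E|p_S-m_S|\le\lambda_{S_1}+\lambda_{S_2}$. Therefore
$$\lambda_S\le2e_S\le2(\lambda_{S_1}+\lambda_{S_2})+4\delta.$$
At height $h$ this gives $2e_S\le\frac43(4^h-1)\delta$. At the root $p_{[n]}=f$, so the hypothesis errs with probability at most $2e_{[n]}\le6n^2\delta\le\varepsilon$. ■

## 4 LTC for halfspaces

A polynomial number of thresholds reveals an integer linear form with small weights, and hence reveals its parity. The difficulty is that the integers say more than their parities. For example, their covariances show which forms share variables. We remove this information by matching all moments up to a logarithmic order and then adding binomial noise.

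### 4.1 Sums with matching moments

Let $d=\lceil\log_2N\rceil$ and $R=(d+1)2^d$. Using independent binomials, with $0\le j\le d+1$, define
$$K_{\rm on}=\sum_{j\text{ odd}}j\cdot\mathrm{Bin}\Big(\tbinom{d+1}{j}\Big),\qquad K_{\rm off}=\sum_{j\text{ even}}j\cdot\mathrm{Bin}\Big(\tbinom{d+1}{j}\Big).$$
Both take values in $[0,R]$. The parity of $K_{\rm on}$ is uniform, while $K_{\rm off}$ is always even. Let $K^{(b)}$ be $K_{\rm on}$ conditioned on having parity $b$.

**Claim 4.1.** *$K_{\rm off}$, $K^{(0)}$ and $K^{(1)}$ have the same moments of order at most $d$.*

*Proof.* For $k\le d$ we have $\sum_j(-1)^j\binom{d+1}{j}j^k=0$. So $K_{\rm on}$ and $K_{\rm off}$ have the same first $d$ cumulants, and hence the same first $d$ moments. The parity of $K_{\rm on}$ is the parity of all its $2^d>d$ input bits. It is uncorrelated with every polynomial of degree at most $d$ in those bits, so conditioning on it preserves these moments. ■

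The following lemma is proved in Appendix A.2.

**Lemma 4.2** (Smoothing)**.** *Let $H\geq 1$ and $N\ge2$ be integers. Let $U,U'$ be random vectors of nonnegative integers, each with coordinate sum at most $H$, whose mixed moments of total degree at most $d$ agree. Let $Z$ be an independent vector with i.i.d. $\mathrm{Bin}(4H^3N^2)$ coordinates. Then $\Delta(U+Z,U'+Z)\le2N^{-d-1}$.*

### 4.2 Proof of Theorem 1.2

*Proof.* Choose a constant $k$ with $\pi'=1/(1+3^k)\le\gamma$, and let $\pi=\pi'/(1+\gamma)$. By Lemma 3.2, it suffices to show that $\mathcal H$ carries noisy parities at these rates. Put $H=5NR$ and $B=4H^3N^2$.

*Defining $D_s$:* take the following independent variables.

- A uniform bit $u$, a copy $Y_0$ of $K_{\rm off}$, and $Z_0,\dots,Z_N\sim\mathrm{Bin}(B)$.
- For $1\le i\le N$, a pair $(X_i,Y_i)$ distributed as $(K_{\rm on},K_{\rm off})$ if $s_i=1$ and as $(K_{\rm off},K_{\rm on})$ if $s_i=0$.

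Define the integers
$$v_0=u+Y_0+\sum_{i=1}^NX_i+2Z_0,\qquad v_i=X_i+Y_i+2Z_i\quad(1\le i\le N).\tag{4.1}$$
Output $[v_i\ge t]$ for all $0\le i\le N$ and $1\le t\le H+2B$. Also output $z_j=\mathrm{MAJ}(u,\xi_j,\xi_j')$ for $1\le j\le k$, with fresh bits $\xi_j,\xi_j'$.

Each output is a threshold of uniform bits with weights in $\{0,\dots,d+1\}$. So $D_s$ is generated by $\mathcal H^\ell$ for a suitable polynomial $n(N)\ge4N$. We identify a sample with $(v,z)$.

Write $(a_0,a)=v\bmod2$. The vector $a$ is uniform and independent of $u$, and
$$u=a_0\oplus\langle s,a\rangle.$$
In particular, $(a_0,a)$ is uniform.

*Decoding:* return $a$ if $a_0=0$ and $z=0^k$, and return $\bot$ otherwise. Each $z_j$ independently equals $u$ with probability $3/4$. So condition 2 of Definition 3.1 holds with rate $\pi'$ and $p=(3^k+1)/4^{k+1}$.

*Removing the dependence on $s$:* condition on $(a_0,a)$, which determines $u$. The variables $X_i,Y_i$ remain independent, and each is distributed as $K_{\rm off}$, $K^{(0)}$ or $K^{(1)}$. Define $v'$ by the formulas (4.1), but with
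$$X_i\sim K_{\rm off},\qquad Y_i\sim K^{(a_i)}\quad(i\ge1),\qquad Y_0\sim K^{(a_0\oplus u)}.$$
The vectors $v-2Z$ and $v'-2Z$ are nonnegative, are congruent to $(a_0,a)$ modulo 2, and have coordinate sum at most $1+R+3NR\le H$. By Claim 4.1 and independence, their mixed moments of degree at most $d$ agree. Subtract $(a_0,a)$, divide by 2, and apply Lemma 4.2. This gives $\Delta(v,v')\le2N^{-d-1}$, which is negligible. Under the conditioning, $z$ is independent of both vectors.

*Encoding:* it remains to produce $(v',z)$ from a sample $(a,b)$ of $P_{s,\pi}$. Choose $a_0$ uniformly. Then $b\oplus a_0$ is $u$ with independent $\mathrm{Ber}(\pi)$ noise. Given $(a_0,a)$, the pair $(v',z)$ depends on $u$ only through $(\zeta,z)$, where $\zeta=u+Y_0+2Z_0$. Everything else can be sampled without knowing $s$ or $u$.

We can write $\zeta=a_0+2(J+Z_0)$, where $J\in[0,R]$ is an integer independent of $Z_0$. Except with probability $\exp(-\Omega(B^{1/3}))$, the sum $J+Z_0$ lies within $B^{2/3}$ of $B/2$. Within distance $R$ of this window, consecutive binomial probabilities have ratio $1+O(B^{-1/3})$. Hence the laws of $\zeta$ for $u=0$ and $u=1$, conditioned on the window, have pointwise ratio $1+O(RB^{-1/3})=1+o(1)$.

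The corresponding laws of $(\zeta,z)$ have ratio at most $3^k(1+o(1))$ in each direction. For large $N$ this is less than $(1-\pi)/\pi=(1+\gamma)(1+3^k)-1$. These laws are explicit and have polynomial-size support, so Lemma 2.1 lets $\mathsf{Enc}$ sample them efficiently from $b\oplus a_0$. This proves condition 1. ■

## 5 Classes without large majorities

Theorem 1.2 rules out classes that contain all majority functions. The next lemma shows that a completely monotonic function without a large majority has a short certificate.

Let $f$ be completely monotonic. Negate variables so that $f$ is monotone, and write $f(X)$ for its value on the indicator of a set $X$. Sort the variables by decreasing correlation with $f$ under the uniform distribution. By complete monotonicity for pairs, exchanging an element of $X$ for an earlier non-element cannot decrease $f$. Repeating this gives:
$$\text{if some injection }X\to Y\text{ moves no element later in the order, then }f(X)\le f(Y).\tag{5.1}$$
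Call $f$ *sorted* if (5.1) holds. Restrictions of sorted functions are sorted.

**Lemma 5.1.** *Let $K\ge3$ be odd and $L=2K(K+1)$. Let $f$ be sorted and completely monotonic, with more than $L$ variables. If $\mathrm{MAJ}_K$ is not a projection of $f$, then setting the first $L$ variables all to 0, or all to 1, makes $f$ constant.*

We first deduce the theorem.

*Proof of Theorem 1.3.* By (3.1), we may assume that every $f\in\mathcal F$ is completely monotonic, and hence unate. Every function in $\mathcal H$ is obtained from a majority by repeating variables and inserting constants. So by Theorem 1.2, $\mathcal F$ omits $\mathrm{MAJ}_K$ for some odd $K\ge3$.

Sort $f\in\mathcal F$ and reveal a uniform input $L$ variables at a time. By Lemma 5.1, each round makes the remaining function constant with probability at least $2^{-L}$. The first $tL$ variables therefore determine $f$ except with probability $(1-2^{-L})^t$. Take $t=\lceil2^L\ln(1/\varepsilon)\rceil$. ■

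*Proof of Lemma 5.1.* Write $K=2h-1$. Split the first $L$ variables into sets $P,Q$ of size $2hK$, and let $V$ be the remaining variables. If the conclusion fails, then $f(P\cup Q)=0$ and $f(V)=1$. Define $g(X)=f(P\cup X)$, so that $g(\emptyset)=g(Q)=0$ and $g(V)=1$.

*Choosing the blocks:* let $W$ be the shortest initial segment of $V$ with $g(W)=1$ or $g(V\setminus W)=0$. It is nonempty. Replacing $f(x)$ by $1-f(\bar x)$ and exchanging $P$ with $Q$ swaps these two alternatives and preserves all hypotheses. So assume $g(W)=1$. Let $w$ be the last element of $W$, and let $T=V\setminus W$. By minimality,
$$g(W\setminus\{w\})=0,\qquad g(T\cup\{w\})=1.\tag{5.2}$$
Since $g(Q)=0$, (5.1) gives $|W|>|Q|$. Deal the elements of $W$ in order, cyclically, into nonempty blocks $B_1,\dots,B_K$, and write $B_I=\bigcup_{i\in I}B_i$. Any block without its first element injects into any block with no element moving later: send its $(j+1)$st element to the target's $j$th.

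*One block outweighs $2h$ early variables:* split $Q$ into sets $E_1,\dots,E_K$ of size $2h$. Replacing each $E_i$ by $B_i$ in turn leads from $g(Q)=0$ to $g(W)=1$. Some step $l$ changes the value from 0 to 1. Put $E=E_l$. Complete monotonicity then gives
$$g(X\cup E)\le g(X\cup B_l)\quad\text{for every }X\text{ disjoint from }E\cup B_l.\tag{5.3}$$

*Placing the threshold:* fix a set $J_0\ni l$ of $h$ indices. The set $B_{J_0}$ is a nonempty proper subset of $W$, so (5.1) and (5.2) give $g(B_{J_0})=0$ and $g(T\cup B_{J_0})=1$. Hence there are $C\subset T$ and $t\in T\setminus C$ with
$$g(C\cup B_{J_0})=0,\qquad g(C\cup\{t\}\cup B_{J_0})=1.$$
Take $E'\subset E$ of size $h$, and let $C^*=C\cup\{t\}\cup E'$.

If $|J|=h$, then $B_{J_0}$ injects into $B_J\cup E'$ as in (5.1), with the first elements of its blocks going to $E'$. So $g(C^*\cup B_J)=1$.

If $|I|=h-1$, then $B_I\cup\{t\}$ injects in the same way into $B_{J_0\setminus\{l\}}\cup(E\setminus E')$. Using (5.3),
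$$g(C^*\cup B_I)\le g(C\cup E\cup B_{J_0\setminus\{l\}})\le g(C\cup B_{J_0})=0.$$
Now identify the variables within each block, set $P\cup C^*$ to 1, and set all other variables to 0. The result is $\mathrm{MAJ}_K$, a contradiction. ■

## 6 Forging signatures with a generator

We now prove Lemma 3.2. We encode a signed message by many linear forms, in such a way that a vector on which few forms equal 1 yields a signature. We then encrypt the encoding. To an observer who can evaluate just one form, the ciphertexts look like noisy parity samples. The learner must therefore keep the forms small on average, and it must do so on a new message.

Let $M$ be the least odd integer with $4M>1/\pi$, and let $m=4M$. Then $M\ge3$ and
$$1/m<\pi,\qquad m\pi'\le(1+8\pi)(1+\gamma)\le1+10\gamma.\tag{6.1}$$

**The linear forms.** Let $\Phi$ be the system of Lemma 2.5. Introduce a variable $\tau$ and use it in place of the constant 1 in all literals and constants. Then $X,Y,Z$ become linear forms. For each equation $XY=Z$, introduce variables $\mu,\nu,c_1,c_2,c_3$ and four triples $(A,B,C)$ of linear forms:
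$$(\mu,\ \nu,\ c_1),\quad(X+\mu,\ \nu,\ c_2),\quad(\mu,\ Y+\nu,\ c_3),\quad(X+\mu,\ Y+\nu,\ Z+c_1+c_2+c_3).$$
Summing over the four triples gives the identities
$$\textstyle\sum A=0,\qquad\sum AB=XY,\qquad\sum C=Z.\tag{6.2}$$
For each triple, introduce variables $d_{ijl}$ for $i,j\in\mathbb F_2$ and $l\in\mathbb Z_M$. The *group* of the triple consists of the $m$ forms
$$L_{ijl}=C+jA+iB+ij\tau+d_{ijl}+d_{ij,l+1}.$$
Let $w$ denote the vector of all variables. We call $r$ and $\tau$ *public*, and the other coordinates *private*.

**Claim 6.1** (Soundness)**.** *If $\tau=1$, then at least one form in each group equals 1. At least three equal 1 if the triple has $AB\ne C$.*

*Proof.* Since $M$ is odd, $\sum_lL_{ijl}=(A+i)(B+j)+AB+C$. This equals 1 for one pair $(i,j)$ if $AB=C$, and for three pairs otherwise. ■

**The plaintext distribution.** Choose $r$, $\tau$ and a label bit $b$ uniformly.

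- If $\tau=1$, obtain a signature on $r$ and compute a solution $(r,x)$. For each equation, choose $\mu,\nu$ uniformly. Set $c_1,c_2,c_3$ so that $C=b+AB$ in the first three triples. By (6.2), this also holds in the fourth.
- If $\tau=0$, set $x=0$, so that $Y=Z=0$ in every equation. For each equation, set $\nu=0$ and choose $\mu$ and an auxiliary bit $\theta$ uniformly. Set $c_1,c_2,c_3$ so that $C=b+\theta A$ in the first three triples. By (6.2), this also holds in the fourth.

For each triple, put $y_{ij}=b+C+jA+iB+ij\tau$. This equals $(A+i)(B+j)$ in the first case and $(j+\theta)A$ in the second. In both cases it is 1 with probability $1/4$, conditioned on $(b,\tau,r,x)$.

For each $(i,j)$, choose $l^*\in\mathbb Z_M$ uniformly and solve $d_{ijl}+d_{ij,l+1}=y_{ij}[l\ne l^*]$ for all $l$. This is possible because $M-1$ is even. Then $L_{ijl}(w)=b+y_{ij}[l=l^*]$. Thus every form $L$ satisfies
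$$\Pr[L(w)\ne b\mid b,\tau,r,x]=1/m.\tag{6.3}$$

**The noise.** By (6.1), there is a rational $\eta_0\in(0,1/2)$ with $(1-2/m)(1-2\eta_0)^{10}\ge1-2\pi$. We add a noise vector $e$ with independent coordinates, which is zero on the public ones. Private variables other than the $d_{ijl}$ receive noise of rate $\eta_0$.

For a given triple and pair $(i,j)$, the form $L_{ijl}$ involves some number $k\le8$ of those variables, and $k$ does not depend on $l$. Give the variables $d_{ijl}$ noise of the rate $\eta_k<1/2$ defined by
$$(1-2/m)(1-2\eta_0)^k(1-2\eta_k)^2=1-2\pi.$$
Here $k\ge1$, since $C$ involves one of $c_1,c_2,c_3$, and $\eta_k\ge\eta_0$. By (6.3), the error bit $\mathsf{err}_L=L(w+e)+b$ is $\mathrm{Ber}(\pi)$ and is independent of $(b,\tau,r,x)$.

**The encryption.** Choose a uniform key $t_j\in\mathbb F_2^\kappa$ for each private coordinate $j$. These keys are shared by all samples. For each sample, draw fresh $w,b,e$ and a uniform $\rho\in\mathbb F_2^\kappa$, and output $(a,b)$, where
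$$a=\big(r,\ \tau,\ \rho,\ (w_j+e_j+\langle t_j,\rho\rangle)_{j\text{ private}}\big)\in\mathbb F_2^N.$$
Here $\kappa\le N\le\mathrm{poly}(\kappa)$. Decryption is a linear map $W$ with $W(a)=w+e$. For each form $L$, define $s_L$ by $\langle s_L,a\rangle=L(W(a))$. The vector $s_L$ has a nonzero private coordinate.

**Claim 6.2** (Each form sees a noisy parity)**.** *Assume LPN, and let $L$ be chosen uniformly among all the forms. Given $s_L$, polynomially many of these samples are computationally indistinguishable from independent samples of $P_{s_L,\pi}$.*

We use the claim to finish the argument and then prove it.

*Proof of Lemma 3.2.* Let $p_1=p/2$ and $\varepsilon=\gamma p_1/(2m+2)$. Suppose that a polynomial-time algorithm solves LTC with error $\varepsilon$.

*The forger:* given a verification key, build the forms and choose the encryption keys. Use the signing oracle to generate as many samples $(a,b)$ as the learner needs. Apply $\mathsf{Enc}$ to each, and run the learner. Draw one sample from its hypothesis and apply $\mathsf{Dec}$, obtaining $a^*$.

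Let $E$ be the event that $a^*\ne\bot$, that its coordinate $\tau^*$ equals 1, and that its message $r^*$ is at distance more than $\kappa/4$ from every training message. If $E$ occurs, apply part 2 of Lemma 2.5 to the $(r,x)$ coordinates of $w^*=W(a^*)$.

*An ideal experiment:* suppose that the training samples came from $P_{s_L,\pi}$ instead. The learner's input would then be negligibly far from independent samples of $D_{s_L}$. So, up to statistical distance $2\varepsilon+o(1)$, the output $a^*$ would be a sample of $\mathsf{Dec}(D_{s_L})$ independent of the training data.

Since $s_L$ has a nonzero private coordinate, $(r^*,\tau^*)$ in such a sample is uniform and independent of $\langle s_L,a^*\rangle$, given $a^*\ne\bot$. By a Chernoff bound, $r^*$ is far from all training messages with probability $1-o(1)$. Therefore
$$\Pr[E]\ge p_1-2\varepsilon-o(1),\qquad\Pr[E\wedge\langle s_L,a^*\rangle=1]\le p_1\pi'+2\varepsilon+o(1).\tag{6.4}$$
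Given $s_L$ and the training samples, one can efficiently run the rest of the experiment and test both events. By Claim 6.2, (6.4) also holds in the real experiment, with $L$ uniform.

*Analyzing the forger:* let $\phi$ be the fraction of triples with $AB\ne C$ at $w^*$. On $E$, Claim 6.1 shows that at least a $(1+2\phi)/m$ fraction of the forms equal 1 at $w^*$. The forger does not use $L$, so (6.4) and (6.1) give
$$2\,\mathbb E\big[[E]\,\phi\big]\le m(p_1\pi'+2\varepsilon)-(p_1-2\varepsilon)+o(1)\le11\gamma p_1+o(1).$$
By Markov's inequality and $\gamma=c/100$, we get $\Pr[E\wedge\phi\ge c/4]\le0.22p_1+o(1)$. Also $\Pr[E]\ge0.99p_1-o(1)$. So for large $\kappa$, with probability at least $p_1/2$, the event $E$ occurs and $\phi<c/4$.

By (6.2), every violated equation of $\Phi$ has a violated triple. In this event, $w^*$ therefore violates less than a $c$ fraction of $\Phi$. Lemma 2.5 yields a valid signature on a message within distance $\kappa/4$ of $r^*$. That message was never sent to the signing oracle, which contradicts unforgeability. ■

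*Proof of Claim 6.2.* Let $J$ be the set of private coordinates occurring in $L$, and fix $j_0\in J$. The vector $s_L$ depends on the encryption keys only through $t^*=\sum_{j\in J}t_j$. The vectors $t^*$ and $t_j$, for $j\ne j_0$, are independent and uniform. In each sample we may compute the coordinate $a_{j_0}$ last, from
$$\langle s_L,a\rangle=b+\mathsf{err}_L.\tag{6.5}$$
This description uses $t_{j_0}$ only through $t^*$, and $e_{j_0}$ only through $\mathsf{err}_L$.

Now take the private coordinates $j\ne j_0$ one at a time, and replace $a_j$ in all samples by fresh uniform bits. Continue to compute $a_{j_0}$ from (6.5). In the last hybrid, the bit $b$ and all coordinates other than $a_{j_0}$ are uniform and independent of $\mathsf{err}_L$. The samples are then independent samples of $P_{s_L,\pi}$.

It remains to compare consecutive hybrids, which we do using LPN at rate $\eta=\eta_0^2$ with secret $t_j$. The reduction generates the signature keys, $t^*$, the other encryption keys and the plaintexts itself. If $j\notin J$, it samples all the noise except $e_j$. If $j\in J$, it samples the sum $e_j+e_{j_0}$ and all the noise outside $\{j,j_0\}$. In both cases it knows $\mathsf{err}_L$.

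Conditioned on these choices, $e_j$ is a Bernoulli variable with a known parameter $q\in[\eta,1-\eta]$, because each value of $(e_j,e_{j_0})$ has probability at least $\eta_0^2$. Given a challenge sample $(\rho,y)$, the reduction uses this $\rho$ and sets
$$a_j=w_j+y+\mathrm{Ber}\Big(\frac{q-\eta}{1-2\eta}\Big).$$
LPN challenges produce the earlier hybrid, and uniform challenges produce the later one. There are polynomially many hybrids, so the claim follows. ■

## A Omitted proofs

### A.1 Robust verification

We use PCPs of proximity in the following form [3, 10, 9]. For every $\delta>0$ there are a rational $c_0\in(0,1)$ and a polynomial-time map from circuits $\Gamma$ to 3CNF formulas, over the inputs of $\Gamma$ and auxiliary variables, with two properties. An input accepted by $\Gamma$ can be extended in polynomial time to a satisfying assignment. If an assignment violates less than a $c_0$ fraction of the clauses, its input part is within relative distance $\delta$ of an accepted input.

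*Proof of Lemma 2.5.* Fix $0<\delta\le1/8$ and a binary code $\mathsf{Code}$ that can be efficiently encoded, and efficiently decoded from a $2\delta$ fraction of errors. Let $h$ be the length of $\mathsf{Code}(r,\sigma)$ for a message $r$ and signature $\sigma$. Let $\Gamma$ accept exactly the strings made of $h$ copies of $r$ followed by $\kappa$ copies of $\mathsf{Code}(r,\sigma)$, where $\sigma$ is a valid signature on $r$.

Apply the theorem above and identify corresponding variables in the copies. This leaves input variables $(r,y)$ with $|y|=h$. The two halves of the input of $\Gamma$ have equal length. So if less than a $c_0$ fraction of the clauses is violated, there is a valid pair $(r',\sigma')$ such that $r$ is $2\delta$-close to $r'$ and $y$ is $2\delta$-close to $\mathsf{Code}(r',\sigma')$. Decoding $y$ recovers this pair.

Write each clause as $\lambda_1\lambda_2\lambda_3=0$ for literals $\lambda_i$. With four new variables, replace it by the five equations
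$$\lambda_i\cdot1=z_i\quad(i=1,2,3),\qquad z_1z_2=z_4,\qquad z_4z_3=0.$$
A satisfied clause extends to a solution of these equations, and a violated clause violates at least one of them. So $c=c_0/5$ works. ■

### A.2 Smoothing

*Proof of Lemma 4.2.* Let $\varphi$ be the probability mass function of $Z$. Let $\nabla_i$ be the unit shift in coordinate $i$ minus the identity. The mass function of $U+Z$ is
$$\mathbb E\prod_i(1+\nabla_i)^{U_i}\varphi=\sum_{|\alpha|\le H}\mathbb E\Big[\prod_i\binom{U_i}{\alpha_i}\Big]\nabla^\alpha\varphi.$$
The terms with $|\alpha|\le d$ are the same for $U$ and $U'$.

Each coordinate of $Z$ is a sum of $H$ independent copies of $\mathrm{Bin}((2HN)^2)$. The mass function of one copy is unimodal with maximum at most $1/(2HN)$, so its first difference has $\ell_1$ norm at most $1/(HN)$. Applying each difference in $\nabla^\alpha$ to a separate copy gives $\|\nabla^\alpha\varphi\|_1\le(HN)^{-|\alpha|}$.

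By Vandermonde's identity, $\sum_{|\alpha|=k}\prod_i\binom{U_i}{\alpha_i}=\binom{\sum_iU_i}{k}\le H^k$, and likewise for $U'$. Therefore
$$\Delta(U+Z,U'+Z)\le\sum_{k>d}N^{-k}\le2N^{-d-1}.\qquad■$$
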